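# Finite-Horizon Stochastic Games Are PSPACE-Complete with One Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic games of unbounded duration can be solved in polynomial time when the number of positions is constant. We show that this fails, unless P = PSPACE, once the number of rounds is limited by a horizon written in binary. Approximating the value to a given number of bits is then PSPACE-complete already for one position and deterministic transitions, that is, for a single matrix with entries "win", "lose" and "replay". The same matrices make strategy iteration PSPACE-hard to predict. For one-position games in which one player has a constant number of actions, we give a polynomial time algorithm.

## 1 Introduction

A *table* is a matrix with entries $\mathsf W$, $\mathsf L$ and $\mathsf R$. Player I picks a row while Player II simultaneously picks a column. On $\mathsf W$ Player I wins, on $\mathsf L$ he loses, and on $\mathsf R$ the round is replayed. Rock-paper-scissors is an example. A table is a deterministic concurrent reachability game with one position, and hence a very special recursive game in the sense of Everett [6]. It can be played in two ways.

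*Unbounded duration.* Rounds are replayed for as long as necessary. Hansen, Koucký, Lauritzen, Miltersen and Tsigaridas [9] proved that the value can then be found exactly in polynomial time. Their theorem covers Shapley, Everett and Gillette games with any constant number of positions. For the first two classes it also yields $2^{-k}$-optimal strategies in time polynomial in $k$ and the size of the game.

*Finite horizon.* Player I must win within $H$ rounds. The probability $p_H$ that he can guarantee is the $H$-th term of value iteration. This sequence may need exponentially many steps to approach its limit, even for a table [8]. It is therefore natural to write $H$ in binary.

### Our Results

We ask whether the theorem of [9] extends to finite horizons. The limit of value iteration is easy to compute when there are few positions. Can one also jump to its $H$-th term?

With one position there are good reasons to expect so. Value iteration then iterates a nondecreasing, 1-Lipschitz map of an interval. The orbit is monotone and errors are never amplified. Nevertheless, the answer is no.

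**Theorem.** *The following problem is PSPACE-complete. Given a table, a horizon $H$ and a rational $\theta$ in binary, and $k$ in unary, with the promise that $|p_H-\theta|\ge 2^{-k}$, decide whether $p_H>\theta$.*

*For tables it is also PSPACE-hard to compute the first move of a $2^{-k}$-optimal strategy in the $H$-round game. The same holds for approximating, within $2^{-k}$, the guarantee of the $H$-th strategy produced by strategy iteration, however ties are broken.*

*If one of the players has a constant number of actions, then $p_H$ can be approximated within $2^{-k}$ in polynomial time, even when the outcomes of the single position are random.*

It follows that finite horizons are hard for Shapley games with one position and for Gillette games with two (Corollary 11). Neither number can be lowered. Accuracy is measured in bits, as in [9], and the gap in our reduction is exponentially small. We make no hardness claim for fixed accuracy.

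The complexity of binary horizons was raised by Papadimitriou and Tsitsiklis [12]. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [3] showed that finding an exactly optimal first action in a Markov decision process is EXPTIME-complete. Fearnley and Savani [7] showed that predicting policy iteration under Dantzig's rule is PSPACE-complete. Both reductions keep the simulated computation in a growing number of states. The closest result for one position that we know of is the exponential lower bound of Hansen, Ibsen-Jensen and Miltersen [8]. It shows that two particular algorithms are slow, but does not exclude shortcuts. For unbounded duration, Asadi, Chatterjee, Ibsen-Jensen and Totzke [1] have recently approximated values in polynomial time with any number of positions. So, unless P = PSPACE, one position with a deadline is harder than any number of positions without one.

Our reduction stores a clock and a row of registers in the digits of the current value. One matrix game reads these digits and updates them. Since the map cannot amplify, a digit can only influence much less significant digits. The main point is to make the required spacing between digits essentially independent of the precision that this spacing in turn demands. We then remove all chance moves by working in a tiny interval of values, where a deterministic gadget acts almost linearly.

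Several ingredients come from earlier work:

- The layered registers, cleared by undoing a computation, are Kawamura's device for Lipschitz differential equations [10].
- Evaluating a circuit by a linear program with geometric costs follows Mehta [11]. We subtract two such programs so that the *value* of a game is the output.
- The gadget that slows a table down is one layer of the Purgatory game of [8]. Our treatment of strategy iteration is modelled on the analysis of that game.
- The algorithm for few actions computes long iterates from power series, in the spirit of Braverman [4].

### Structure of the paper

Section 2 fixes notation and Section 3 gives the algorithms. Section 4 shows how tables evaluate programs. Section 5 proves the lower bound for values, and Section 6 extends it to strategy iteration and to optimal play.

## 2 Preliminaries

### Matrix games

We write $\operatorname{val}A$ for the value of the matrix game $A$, where the row player maximizes. The value is monotone in the entries, and
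$$|\operatorname{val}A-\operatorname{val}B|\le\max_{i,j}|a_{ij}-b_{ij}|. \tag{1}$$
Suppose the players choose points of two polytopes, and the payoff is affine in each player's point. This game has the same value as the matrix game played on the vertices.

Shapley and Snow [13] showed that every matrix $A$ has a square submatrix $B$ whose cofactors have a nonzero sum $\operatorname{cof}B$, and for which $\operatorname{val}A=\det B/\operatorname{cof}B$.

### One-position games

A *one-position game* $G$ assigns to each pair of actions a rational probability distribution on $\{\mathsf W,\mathsf L,\mathsf R\}$. Tables are the deterministic case. We let a win pay $1$, and we let a loss or running out of time pay $-1$.

Let $G(v)$ be the matrix of expected payoffs when $\mathsf R$ pays $v$, and put $T_G(v)=\operatorname{val}G(v)$. This operator maps $[-1,1]$ to itself. It is nondecreasing, and it is 1-Lipschitz by (1). We call $T_G(v)-v$ the *drift* of $G$ at $v$.

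By backward induction, the values of the $t$-round games satisfy
$$v_0=-1,\qquad v_{t+1}=T_G(v_t),\qquad p_t=(1+v_t)/2 .$$
The sequence $v_t$ is nondecreasing.

### Programs

Write $y^+=\max(y,0)$. A *program* with $s$ gates and input $w$ computes
$$z_i=\ell_i(w,z_1,\dots,z_{i-1})^+\qquad(i=1,\dots,s)$$
and outputs $g(w)=\ell(w,z_1,\dots,z_s)$, where $\ell$ and the $\ell_i$ are affine. It is *$K$-bounded* if all coefficients, including constant terms, have absolute value at most $K$. This places no restriction on how many bits the coefficients have. An intermediate result $y$ of either sign can be stored in two gates, as $y^+-(-y)^+$.

## 3 Algorithms

**Proposition 1.** *For a one-position game, $v_H$ can be approximated within $2^{-k}$ in space polynomial in $k$, $\log H$ and the size of the game.*

*Proof.* Run value iteration, solving one linear program per step and rounding to $k+\lceil\log_2H\rceil$ binary places. The operator is 1-Lipschitz, so the rounding errors only add up. ∎

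### Few actions

**Lemma 2.** *Let $f$ be a rational function over $\mathbb Q$ with $|f(z)-z|\le\beta$ on the complex disc $|z|\le1$. Let $2^J\beta\le1/100$. Then the iterate $f^{2^J}(0)$ can be approximated within $\delta$ in time polynomial in the size of $f$, $\log(1/\beta)$ and $\log(1/\delta)$.*

*Proof.* For $i\le J$, the iterate $F_i=f^{2^i}$ is analytic on $|z|\le0.9$, and there $|F_i(z)-z|\le2^i\beta$. By Cauchy's estimates, on $|z|\le1/4$ it is 2-Lipschitz and within $2^{-d}$ of its Taylor polynomial of degree $d$.

Let $\tilde F_0$ be this Taylor polynomial for $f$. Let $\tilde F_{i+1}$ be $\tilde F_i\circ\tilde F_i$ truncated at degree $d$. In both cases, round the coefficients to $d+1$ binary places. Put $\varrho_i=1/4-2^{i+1}\beta$, and let $E_i$ be the maximum of $|\tilde F_i-F_i|$ on $|z|\le\varrho_i$. Then $E_0\le2^{1-d}$.

Suppose $E_i\le\beta$. Then both $F_i$ and $\tilde F_i$ map the disc of radius $\varrho_{i+1}$ into the disc of radius $\varrho_i$. Hence $|\tilde F_i\circ\tilde F_i-F_{i+1}|\le3E_i$ on the smaller disc. Applying Cauchy's estimates to this difference gives
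$$E_{i+1}\le3(d+1)E_i+2^{1-d}.$$
So it suffices to take $d$ with $(3d+4)^J2^{1-d}\le\min(\beta,\delta)$ and to output $\tilde F_J(0)$. A polynomially large $d$ will do, and all coefficients have $O(d)$ bits. ∎

**Theorem 3.** *Fix $r$. For one-position games in which some player has at most $r$ actions, $v_H$ can be approximated within $2^{-k}$ in time polynomial in $k$, $\log H$ and the size of the game.*

*Proof.* Write $T=T_G$ and $\omega(v)=T(v)-v$. Call $\det B(v)/\operatorname{cof}B(v)$ a *candidate* if $B(v)$ is a square submatrix of $G(v)$ whose cofactor sum is not identically zero. There are polynomially many candidates, each of degree at most $r$.

Let $Z\subset\mathbb C$ consist of $\pm1$, the zeros of these cofactor sums, and the zeros of all nonzero differences between two candidates or between a candidate and the identity. This set has polynomial size and can be approximated in polynomial time. On a subinterval of $[-1,1]$ that avoids $Z$, distinct candidates never meet. By continuity and the Shapley–Snow theorem, $T$ agrees with a single candidate there. We can identify it by solving one matrix game.

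The algorithm keeps a time $t$ and an approximation $v$ of $v_t$, starting from $t=0$ and $v=-1$. It never decreases $v$, and it caps $v$ at $1$. Let $\delta$ be a small power of two. While $t<H$, it performs the first of the following steps that applies.

1. If $\omega(v)\le\delta/H$, stop. If $\omega(v)\ge0$, the remaining iterations would move $v$ by at most $\delta$. If $\omega(v)<0$, monotonicity gives $v_t\le v_H\le v$, so stopping adds no error.

2. Compute a rational $d$ with $\operatorname{dist}(v,Z)-\delta\le d\le\operatorname{dist}(v,Z)$. If $d\le\delta$, increase $v$ by $5\delta$. Each point of $Z$ causes this at most once.

3. Put $\varrho=d/(20r)$. Near $v$, the drift is a rational function with at most $2r$ zeros and poles, all in $Z$. Hence $|\omega(z)/\omega(v)-1|\le1/2$ for complex $z$ with $|z-v|\le\varrho$. Put $\beta=2\omega(v)/\varrho$. Let $j$ be the largest power of two with $j\le H-t$ and $j\beta\le1/100$, or let $j=1$ if there is none. Add $j$ to $t$, and replace $v$ by an upper approximation of $T^j(v)$ with error at most $\delta$. For $j>1$ this is Lemma 2, applied to $f(z)=z+\omega(v+\varrho z)/\varrho$.

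Step 3 either halves $H-t$ or has $2j\beta>1/100$. In the latter case it advances $v$ by at least $j\omega(v)/2\ge\varrho/800$, which is a constant fraction of $\operatorname{dist}(v,Z)$. For each nearest point of $Z$ and each dyadic scale of this distance, such an advance happens $O(1)$ times.

So there are $O(|Z|\log(1/\delta)+\log H)$ steps, each adding an error $O(\delta)$. A choice of $\delta$ with polynomially many bits gives the required accuracy. ∎

## 4 Tables that evaluate programs

### 4.1 From programs to matrix games

**Lemma 4.** *Let $g$ be a $K$-bounded program with $s\ge1$ gates, where $K$ is a positive integer. There are square matrices $A,Q$ of order $2s+1$, with entries of absolute value at most $\Lambda=(5K)^{2s+4}$, such that*
$$\operatorname{val}(A+wQ)=g(w)\qquad\text{for }|w|\le1 .$$
*The entries are affine functions of the coefficients of the program, with integer weights computable in time polynomial in $s$ and $\log K$.*

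*Proof.* Put $M=5K$ and $c_i=M^{s+1-i}$. Fix $w$, and let $\bar z$ be the vector of true gate values. By induction, $2+\sum_{j\le i}\bar z_j\le2(K+1)^i$. In particular $\sum_i\bar z_i\le2M^s$.

For $f=\ell$ and for $f=0$, define on pairs of nonnegative vectors
$$L_f(z,\mu)=f(w,z)+\sum_ic_iz_i+\sum_i\mu_i\bigl(\ell_i(w,z)-z_i\bigr).$$
We exhibit a saddle point. Let $f_i$ and $\ell_{ji}$ be the coefficients of $z_i$ in $f$ and $\ell_j$. For $i=s,\dots,1$ put
$$r_i=c_i+f_i+\sum_{j>i}\bar\mu_j\ell_{ji},\qquad
\bar\mu_i=\begin{cases}r_i&\text{if }\bar z_i>0,\\0&\text{otherwise.}\end{cases}$$
Downward induction gives $0\le r_i\le2c_i$, because
$$|r_i-c_i|\le K+2K\sum_{j>i}c_j\le c_i/5+c_i/2 .$$

The coefficient of $z_i$ in $L_f(z,\bar\mu)$ is $r_i-\bar\mu_i\ge0$, and it vanishes when $\bar z_i>0$. So $\bar z$ minimizes $L_f(\cdot,\bar\mu)$. The coefficient of $\mu_i$ in $L_f(\bar z,\mu)$ is $\ell_i(w,\bar z)-\bar z_i\le0$, and it vanishes when $\bar\mu_i>0$. So $\bar\mu$ maximizes $L_f(\bar z,\cdot)$. The saddle value is $f(w,\bar z)+\sum_ic_i\bar z_i$, and $\sum_i\bar\mu_i\le3M^s$.

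Now let Player I choose $(\mu,z')$ and Player II choose $(z,\mu')$. Both choose from the simplex of nonnegative vectors in $\mathbb R^{2s}$ with sum at most $B=5M^s$. The payoff is
$$L_\ell(z,\mu)-L_0(z',\mu').$$
The two saddle points together form a feasible saddle point of this game. The cost terms cancel, so the value is $\ell(w,\bar z)=g(w)$.

The payoff is affine in each player's choice and in $w$. On the $2s+1$ vertices of each simplex it therefore gives a matrix $A+wQ$. At a pair of vertices, the constant term and the $w$-coefficient of each $L_f$ are at most $5KB^2$ in absolute value. Finally, $10KB^2\le\Lambda$. ∎

Note that $\Lambda$ does not depend on the precision of the coefficients.

### 4.2 From matrix games to tables

The next lemma removes numbers written in binary, at a cost that is only polynomial in their length.

**Lemma 5.** *Let $P\ge1$ and $C=4mP+4$. Let $A,Q$ be $m\times m$ matrices whose entries are multiples of $2^{-P}$ of absolute value at most $1/C$. In time polynomial in $m$ and $P$ one can construct a table $G$ with*
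$$T_G(v)=\tfrac12v+\tfrac12\operatorname{val}(A+vQ)\qquad\text{for }|v|\le1 .$$

*Proof.* Expanding in binary, write
$$M:=C(A+vQ)=\sum_{p=0}^P2^{-p}M_p,\qquad M_p=A_p+vQ_p,$$
where $A_p$ and $Q_p$ have entries in $\{0,\pm1\}$.

Consider the following game. Player I chooses a probability vector $x_0\in\mathbb R^m$, and nonnegative vectors $x_1,\dots,x_P\in\mathbb R^m$ whose entries sum to at most $1$ in total. Player II chooses a probability vector $y$, and vectors $\mu_1,\dots,\mu_P\in\mathbb R^m$ of total $\ell_1$-norm at most $2mP$. The payoff is
$$\sum_{p=0}^Px_p^{\mathsf T}M_py+\sum_{p=1}^P\mu_p^{\mathsf T}(x_{p-1}-2x_p).$$

If Player I takes $x_p=2^{-p}x_0$, the payoff is $x_0^{\mathsf T}My$ whatever $\mu$ is. Player II can take $\mu_p=(M_py+\mu_{p+1})/2$, with $\mu_{P+1}=0$. These vectors have entries in $[-2,2]$, so they are feasible. They make the payoff $x_0^{\mathsf T}My$ whatever $x_1,\dots,x_P$ are. Hence the value is $\operatorname{val}M$.

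The two polytopes have $m(mP+1)$ and $2m^2P$ vertices. At a pair of vertices the payoff is $\alpha+\beta v$, for integers with $|\alpha|\le2+4mP$ and $|\beta|\le2$. Thus $|\alpha|+|\beta|\le C$. Give this pair the outcomes $\mathsf W,\mathsf L,\mathsf R$ with respective probabilities
$$\frac{C-\beta+\alpha}{4C},\qquad\frac{C-\beta-\alpha}{4C},\qquad\frac{2C+2\beta}{4C}.$$
The expected payoff is $v/2+(\alpha+\beta v)/(2C)$. So this one-position game has the required operator.

It remains to remove chance, which we do by a jointly controlled lottery [2]. Each player also names a residue modulo $4C$, and the sum of the two residues selects the outcome in the proportions above. Either player can make the sum uniform, so the operator is unchanged. ∎

### 4.3 Slowing a table down

To *border* a table $G$ is to add one row and one column as follows:
$$G'=\begin{pmatrix}\mathsf W&\mathsf R\ \cdots\ \mathsf R\\ \begin{matrix}\mathsf L\\ \vdots\\ \mathsf L\end{matrix}&G\end{pmatrix}.$$

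**Lemma 6.** *Let $-1\le v<1$, and let $D$ and $D'$ be the drifts of $G$ and $G'$ at $v$. If $D\le0$, then $D'\le0$. If $D>0$, then*
$$D'=\frac{(1-v)D}{2+D},$$
*and every optimal strategy of Player I in $G'(v)$ earns exactly $T_{G'}(v)$ against the first column.*

*Let $G_h$ arise from $G_0$ by $h\ge1$ borderings, and let $D_h$ and $D_0$ be their drifts at $v$. Then $D_h\le2/h$. If moreover $v\ge0$ and $D_0>0$, then*
$$|D_h-2^{-h}D_0|\le2^{-h}hD_0(v+D_0).$$

*Proof.* Suppose Player I puts mass $\pi$ on the rows of $G$. He earns $1-2\pi$ against the first column. The most he can guarantee against the other columns is $v+\pi D$. So
$$T_{G'}(v)=\max_{0\le\pi\le1}\min(1-2\pi,\ v+\pi D).$$
For $D\le0$ this is at most $v$. For $D>0$ the unique maximizer is $\pi=(1-v)/(2+D)$, where the two terms are equal. This proves the first part.

For positive drifts, $1/D'\ge1/D+1/2$, which gives $D_h\le2/h$. If $v\ge0$, each bordering multiplies the drift by $\frac12\cdot\frac{1-v}{1+D/2}$, where $0<D\le D_0$. The second factor lies in $(0,1]$ and is at least $1-v-D_0$. So the product of $h$ such factors is at least $1-h(v+D_0)$. ∎

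## 5 Lower bounds for finite-horizon values

We reduce from deciding the truth of a quantified Boolean formula
$$\Phi=\mathsf Q_nx_n\cdots\mathsf Q_1x_1\,\varphi\qquad(n\ge1),$$
which is PSPACE-complete [14]. Write $[\Phi]\in\{0,1\}$ for its truth value and $|\Phi|$ for its length. Put
$$H=(4^{n+1}-1)/3,\qquad b=2n+2,\qquad\epsilon=2^{-b-4},\qquad\gamma=1-\epsilon .$$
Then $H<2^b$, and $\gamma^t\ge15/16$ for $0\le t\le2^b$.

### 5.1 Layered registers

We use registers $a_0,\dots,a_{n+1}$. Initially $a_0=1$ and the others are $0$. An *instruction* is a triple $(i,q,\sigma)$ with $0\le i\le n$, $q\in\{1,2\}$ and $\sigma\in\{-1,0,1\}$. It adds $\sigma$ to $a_{i+1}$ if $a_i\ge q$. The following lemma is a version of the construction in [10].

**Lemma 7.** *There is a sequence of $H$ instructions that keeps all registers in $\{0,1,2\}$ and ends with $a_1=\dots=a_n=0$ and $a_{n+1}=[\Phi]$. Its $t$-th instruction is computable in polynomial time from $\Phi$ and $t$.*

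*Proof.* For an assignment $\xi$ to $x_{i+1},\dots,x_n$, let $\Phi_i(\xi)$ be the truth value of $\mathsf Q_ix_i\cdots\mathsf Q_1x_1\,\varphi$. Put $q_i=1$ if $\mathsf Q_i=\exists$, and $q_i=2$ otherwise.

Let $\Pi_0(\xi,\sigma)$ be the single instruction $(0,1,\sigma\varphi(\xi))$. For $i\ge1$, let $\Pi_i(\xi,\sigma)$ be the concatenation
$$\Pi_{i-1}(0\xi,1),\quad\Pi_{i-1}(1\xi,1),\quad(i,q_i,\sigma),\quad\Pi_{i-1}(0\xi,-1),\quad\Pi_{i-1}(1\xi,-1).$$

Suppose $\Pi_i(\xi,\sigma)$ starts with $a_1=\dots=a_i=0$. We claim that it keeps these registers in $\{0,1,2\}$ and returns them to zero. Its only other effect is to add $\sigma\Phi_i(\xi)$ to $a_{i+1}$, in a single step. Indeed, by induction the first two blocks bring $a_i$ to $\Phi_{i-1}(0\xi)+\Phi_{i-1}(1\xi)$. The middle instruction applies the quantifier, and the last two blocks clear $a_i$.

Take $\Pi_n$ with the empty assignment and $\sigma=1$. Since $\Pi_i$ has length $(4^{i+1}-1)/3$, any given instruction is found by descending through $n$ levels. ∎

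Let $a_i(t)$ denote the content of register $i$ after $t$ instructions.

### 5.2 The registers as digits of one number

**Lemma 8.** *Put $K=2/\epsilon$. There is a number $s$, polynomial in $|\Phi|$, with the following property. For every power of two $\eta\le1/16$ there is a $K$-bounded program $g$ with $s$ gates such that the sequence*
$$w_0=0,\qquad w_{t+1}=w_t+\epsilon\bigl(1-w_t+\eta\,g(w_t)\bigr) \tag{2}$$
*satisfies, with $\kappa=\epsilon\eta$,*
$$1-w_t=\gamma^t\sum_{i=0}^{n+1}a_i(t)\,\kappa^i\qquad(0\le t\le H). \tag{3}$$
*Moreover $|g(w_t)|\le1$ for $t<H$. The program can be constructed, with its coefficients given to any number $P$ of binary places, in time polynomial in $|\Phi|$, $\log(1/\eta)$ and $P$.*

It is essential that $s$ and $K$ do not depend on $\eta$.

*Proof.* Three operations are available with a constant number of gates each.

- Clamping $y$ to $[0,d]$ is $\operatorname{cl}_d(y)=y^+-(y-d)^+$.
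- For bits $\beta,\beta'\in\{0,1\}$, negation is $1-\beta$ and conjunction is $(\beta+\beta'-1)^+$.
- For a bit $\beta$ and $|y|\le2$, the product is $\beta y=(y+2\beta-2)^+-(-y+2\beta-2)^+$. Hence, for a constant $0<\lambda\le2$, we can compute $\lambda^\beta y=y+(\lambda-1)\beta y$.

Equation (3) holds for $t=0$. Suppose it holds for some $t<H$. Then $1-w_t=\gamma^t\rho$, where
$$\rho=\sum_ia_i(t)\kappa^i,\qquad1\le\rho\le1+\epsilon/4 .$$
We describe the program, which does not depend on $t$, by following it on the input $w_t$.

*Reading the clock.* Start with $y=1-w_t$. For $j=b-1,\dots,0$, compute
$$\beta_j=\operatorname{cl}_1\!\Bigl(\tfrac2\epsilon\bigl(\gamma^{2^j-1}-y\bigr)\Bigr),$$
and then multiply $y$ by $(\gamma^{-2^j})^{\beta_j}$.

We claim that before stage $j$ we have $y=\gamma^{t'}\rho$, where $t'=t\bmod2^{j+1}$, and that $\beta_j$ is bit $j$ of $t$. If $t'<2^j$, then $y\ge\gamma^{2^j-1}$, so $\beta_j=0$. Otherwise
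$$y\le\gamma^{2^j-1}(1-\epsilon)(1+\epsilon/4)\le\gamma^{2^j-1}(1-3\epsilon/4).$$
The argument of the clamp is then at least $\frac32\cdot\frac{15}{16}>1$, so $\beta_j=1$. In both cases the claim passes to the next stage. At the end $y=\rho$.

*Reading the registers.* For $i=0,\dots,n$, compute
$$e_{iq}=\operatorname{cl}_{\kappa^i}\bigl(2y-(2q-1)\kappa^i\bigr)\qquad(q=1,2),$$
and then subtract $e_{i1}+e_{i2}$ from $y$.

Before stage $i$, the number $y$ is $a_i(t)\kappa^i$ plus a remainder in $[0,\kappa^i/4]$. So $e_{iq}=\kappa^i$ if $a_i(t)\ge q$, and $e_{iq}=0$ otherwise. The subtraction therefore removes exactly $a_i(t)\kappa^i$. The small number $\kappa$ occurs only in constant terms, and we never divide by it.

*Executing the instruction.* By Lemma 7, a Boolean circuit of polynomial size maps the bits of $t$ to bits $\beta_{iq\sigma}$ indicating which instruction comes next. Compute
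$$e=\sum_{i,q,\sigma}\sigma\,\beta_{iq\sigma}\,e_{iq}.$$
Then $|e|\le1$, and
$$\rho+\kappa e=\sum_ia_i(t+1)\kappa^i .$$

*Restoring the clock.* Multiply $e$ by $-\gamma$ and by $(\gamma^{2^j})^{\beta_j}$ for each $j$. Output the result, $g(w_t)=-\gamma^{t+1}e$.

By (2),
$$1-w_{t+1}=\gamma(1-w_t)-\kappa g(w_t)=\gamma^{t+1}(\rho+\kappa e).$$
This is (3) for $t+1$.

All coefficients are at most $K$ in absolute value, and the number of gates does not depend on $\eta$. The powers of $\gamma$ are approximated by repeated squaring. ∎

Equations (2) and (3) also give, by induction on $t$,
$$0\le w_t\le\tfrac1{16}\quad(t\le H),\qquad\tfrac78\epsilon\le w_{t+1}-w_t\le\tfrac{17}{16}\epsilon\quad(t<H). \tag{4}$$

### 5.3 The reduction

Take $s$ and $K$ from Lemma 8, and put $m=2s+1$ and $\Lambda=(5K)^{2s+4}$. Only now do we choose $\eta$, as the largest power of two with $\eta\Lambda\le2^{-|\Phi|}$. Put
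$$\kappa=\epsilon\eta,\qquad\Delta=\kappa^{n+1},\qquad\zeta=\epsilon\Delta/2,\qquad2^{-P}=\zeta^2,\qquad h=b+3 .$$
The numbers $m$, $P$ and $h$ are bounded by a fixed polynomial in $|\Phi|$. Also $h\ge7$ and $2^{-h}=2\epsilon$.

Let $g$ be the program of Lemma 8 for this $\eta$, and let $A,Q$ be its matrices from Lemma 4. With $E$ the all-ones matrix, we have for $|w|\le1$
$$\operatorname{val}\bigl(\zeta(E+\eta A)+(\zeta w)\,\eta Q\bigr)=\zeta\bigl(1+\eta g(w)\bigr). \tag{5}$$

Compute matrices $A'$ and $Q'$ whose entries are multiples of $2^{-P}$ and lie within $2^{-P}$ of the entries of $\zeta(E+\eta A)$ and $\eta Q$, respectively. These entries are at most $3\cdot2^{-|\Phi|}$ in absolute value. This is at most $1/(4mP+4)$ once $\Phi$ is long enough, which we may assume by padding.

Lemma 5 therefore turns $A',Q'$ into a table $G_0$. Border it $h$ times to obtain $G_h$, and write $S=T_{G_h}$.

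**Lemma 9.** *For $0\le t\le H$ we have $|S^t(0)-\zeta w_t|\le\zeta\Delta/16$. For $t<H$ we have $S^{t+1}(0)-S^t(0)\ge\epsilon\zeta/2$.*

*Proof.* Let $t<H$ and $v=\zeta w_t$. By Lemma 5, the drift of $G_0$ at $v$ is $D_0=\frac12\bigl(\operatorname{val}(A'+vQ')-v\bigr)$. By (1), (5) and (2),
$$\Bigl|D_0-\frac{\zeta}{2\epsilon}(w_{t+1}-w_t)\Bigr|\le\zeta^2 .$$
So (4) gives $0<D_0\le\zeta$ and $0\le v\le\zeta$. By Lemma 6, the drift of $G_h$ at $v$ differs from $2^{-h}D_0=2\epsilon D_0$ by at most $2^{-h}h\cdot2\zeta^2\le\zeta^2$. Hence
$$|S(\zeta w_t)-\zeta w_{t+1}|\le2\zeta^2 .$$
Since $S$ is 1-Lipschitz, these errors add up to at most $2H\zeta^2\le\zeta\Delta/16$. This proves the first claim. The second follows from it and (4), because $\frac78\epsilon\zeta-\zeta\Delta/8\ge\epsilon\zeta/2$. ∎

Value iteration starts at $-1$ rather than at $0$. We correct this by letting Player I opt for matching pennies. The final table $\Gamma$ has the rows of $G_h$ and two *penny rows*, numbered $1$ and $2$. Its columns are the pairs $(j,c)$, where $j$ is a column of $G_h$ and $c\in\{1,2\}$. On the rows of $G_h$ the outcome ignores $c$. On penny row $i$ the outcome is $\mathsf W$ if $i=c$, and $\mathsf L$ otherwise.

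Player II chooses $j$ and $c$ separately. So a strategy with mass $\nu$ on the penny rows guarantees at most $(1-\nu)S(v)$ in $\Gamma(v)$, and this bound can be attained. Therefore
$$T_\Gamma(v)=\max(S(v),0).$$
If $S(v)<0$, the only optimal strategy is uniform on the penny rows. If $S(v)>0$, the optimal strategies are those of $G_h(v)$.

By Lemma 6, $S(-1)\le-1+2/h<0$. Together with Lemma 9, this shows that the values of $\Gamma$ are
$$v_{t+1}=S^t(0)\qquad(0\le t\le H). \tag{6}$$

**Theorem 10.** *Given a table, a horizon $N$ and a rational $\theta$ in binary, and $k$ in unary with $|p_N-\theta|\ge2^{-k}$, it is PSPACE-complete to decide whether $p_N>\theta$.*

*Proof.* Membership follows from Proposition 1. For hardness, construct $\Gamma$ from $\Phi$, which takes polynomial time, and let $N=H+1$. By (3) and Lemma 7,
$$\zeta w_H=\zeta(1-\gamma^H)-[\Phi]\,\gamma^H\zeta\Delta .$$
Compute a rational $\theta'$ within $\zeta\Delta/16$ of $\zeta(1-\gamma^H)-\zeta\Delta/2$. By (6), Lemma 9 and $\gamma^H\ge15/16$,
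$$v_{H+1}\ge\theta'+\zeta\Delta/4\quad\text{if $\Phi$ is false},\qquad v_{H+1}\le\theta'-\zeta\Delta/4\quad\text{if $\Phi$ is true}.$$
Take $\theta=(1+\theta')/2$ and $2^{-k}=\zeta\Delta/8$. Since PSPACE is closed under complement, the theorem follows. ∎

**Corollary 11.** *Approximating within $2^{-k}$ the value of the total reward over $N$ rounds, with $N$ in binary and $k$ in unary, is PSPACE-hard for Shapley games with one position. It is also PSPACE-hard for deterministic Gillette games with two positions and rewards in $\{0,1\}$.*

*Proof.* Start from a table, and pay reward $1$ on $\mathsf W$ and $0$ elsewhere. For a Gillette game, let $\mathsf W$ and $\mathsf L$ lead to an absorbing position with reward $0$. The value is then $p_N$. For a Shapley game, stop on $\mathsf W$ and $\mathsf L$, and stop with probability $2^{-k'}$ on $\mathsf R$. The value is then within $N2^{-k'}$ of $p_N$, so a polynomially large $k'$ suffices. ∎

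A Gillette game with one position is a repeated matrix game, which is solved by one linear program for every horizon.

## 6 Lower bounds for strategy iteration and optimal play

Let $V(x)$ be the payoff that Player I guarantees by using the distribution $x$ in every round of the unbounded game, where infinite play pays $-1$. For a table $G$, the strategy iteration algorithm of Chatterjee, de Alfaro and Henzinger [5] starts from the uniform distribution $x^0$. As long as $T_G(V(x^t))>V(x^t)$, it lets $x^{t+1}$ be any optimal strategy in $G(V(x^t))$.

**Theorem 12.** *On the table $\Gamma$, every run of strategy iteration satisfies $V(x^t)=v_t$ for $1\le t\le H+1$. Hence approximating the guarantee of the $N$-th strategy within $2^{-k}$, with $N$ in binary and $k$ in unary, is PSPACE-hard for every way of breaking ties.*

*Proof.* Call $(1,1)$ the first column of $\Gamma$. It contains $\mathsf W$ twice and $\mathsf L$ in all other rows, of which there are at least eight. So $V(x^0)\le-1/2$, and Lemma 6 gives $S(V(x^0))\le-1/2+2/h<0$. Therefore $x^1$ is uniform on the penny rows, and $V(x^1)=0=v_1$.

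Suppose $V(x^t)=v_t$ for some $1\le t\le H$. By Lemma 9 and (6), $S(v_t)=v_{t+1}>v_t\ge0$. So $x^{t+1}$ is optimal in $G_h(v_t)$. By Lemma 6, it earns exactly $v_{t+1}$ against the first column. That column always ends the game, so $V(x^{t+1})\le v_{t+1}$.

For the converse, fix any column. Let $\sigma$ be the probability that a round of $x^{t+1}$ against it ends the game, and let $e$ be the expected payoff given that it does. Optimality gives
$$\sigma e+(1-\sigma)v_t\ge v_{t+1}>v_t .$$
Hence $\sigma>0$ and $e\ge v_{t+1}$. This holds for every column. So against any strategy of Player II, play ends almost surely with expected payoff at least $v_{t+1}$.

Hardness now follows from the proof of Theorem 10. ∎

**Theorem 13.** *Given a table, a horizon $N$ in binary and $k$ in unary, it is PSPACE-hard to compute the first move of a $2^{-k}$-optimal strategy of Player I in the $N$-round game.*

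*Proof.* Consider $\Gamma$ with $N=H+1$. The first move of a $\delta$-optimal strategy is $\delta$-optimal in $\Gamma(v_H)$, since Player II may continue optimally after the first round. Suppose this move puts mass $\tau$ on the top row of $G_h$, mass $\pi$ on the other rows of $G_h$, and mass $\nu$ on the penny rows. We show that $\tau$ is close to $p_{H+1}$.

Let $D$ be the drift of $G_{h-1}$ at $v_H$, and put $\lambda=\epsilon\zeta/2$. By Lemmas 6 and 9, both $D$ and $v_{H+1}$ are at least $\lambda$. The maximizer $\pi^*$ in the proof of Lemma 6 satisfies
$$1-2\pi^*=v_{H+1}=v_H+\pi^*D,$$
so $1-\pi^*=p_{H+1}$.

Player II can always choose $c$ so that the penny rows contribute at most zero. Let him combine this in turn with a best reply in $G_h$, with the first column of $G_h$, and with a best reply among its other columns. Using $v_H\ge0$, we find that each of
$$(1-\nu)v_{H+1},\qquad\tau-\pi,\qquad v_H+\pi D$$
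is at least $v_{H+1}-\delta$.

The first bound gives $\nu\le\delta/\lambda$. Since $\tau+\pi=1-\nu$, the second then gives $\tau\ge p_{H+1}-\delta/\lambda$. The third gives $\pi\ge\pi^*-\delta/\lambda$, and so $\tau\le p_{H+1}+\delta/\lambda$.

For $\delta=\lambda\zeta\Delta/16$, the probability $\tau$ is thus within $\zeta\Delta/16$ of $p_{H+1}$. By the proof of Theorem 10, comparing $\tau$ with $\theta$ decides $\Phi$. ∎
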